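# How Far Can Deep One-Class Training Hide an Anomaly? A Sharp Bound at Infinite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep one-class classification (DOCC) pulls normal samples toward a center, and unseen anomalies are pulled along. We determine how far this can go. We consider bias-free ReLU networks with at least two hidden layers and unit-norm inputs in $\mathbb R^d$, trained by gradient descent without weight decay, in the limit of infinite width. Suppose that an input lies at distance at least $\delta\in(0,1]$ from $n$ otherwise arbitrary training samples. After $T$ steps of size $\eta$, with $n,\eta T\ge2$, its expected score per output coordinate is at least of order

$$\frac{\delta^3}{\min\{d,\ \log n,\ \log(\eta T)\}^{3/2}}.$$

We construct data on which gradient descent attains this order whenever also $n,\eta T\ge\delta^{-7}$. An anomaly at a fixed distance from the data can therefore be collapsed onto the center, but only with high dimension, exponentially many samples and exponentially long training. In our example, the residual that survives training is asymptotically uncorrelated with the initial residual. Finally, for normal data of bounded covering dimension, the scores of unseen normal inputs decay polynomially, while those of separated anomalies stay above a fixed level.

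## 1 Introduction

DOCC (Ruff et al., 2018) trains a network to map normal data to a fixed center and flags inputs that land far from it. Nothing in the objective keeps an anomaly away from that center. Removing the biases excludes the simplest constant solution, but a bias-free ReLU network can still approximate a constant on the unit sphere. Any protection for unseen anomalies must come from the initialization and the training dynamics.

Wang et al. (2026) analyze these dynamics. Up to an error $E_T$, the trained representation of an unseen input $x$ is its initial representation plus a displacement $u_T(x)$ transferred from the training samples. Their Theorem 3 concludes that $x$ is detected at threshold $\tau$ if

$$\|\phi_{\mathbf W(0)}(x)-\mathbf c\|-\|u_T(x)\|-E_T>\sqrt\tau .\tag{1}$$

This condition, like its direction-aware refinement, involves the outcome of training. It leaves open whether the displacement can cancel the initial separation of an input that is far from all training samples. It also does not explain why, in their experiments, unseen normal inputs contract more than anomalies.

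The closest quantitative results concern ReLU Gram matrices. For $n$ *pairwise* separated points, Song (2026) and Becchetti et al. (2026) bound smallest eigenvalues from below by $\delta/\sqrt{\log n}$ and $\delta^3/\log^{3/2}n$, for the derivative kernel and the covariance kernel respectively. These bounds degenerate as soon as two normal samples are close, and they do not say what gradient descent attains. Appendix A discusses other related work.

In this work, we assume only that the anomaly is separated from the training set, and we find the best possible guarantee. All results take the width to infinity first, with $L\ge2$ hidden layers and no weight decay. We make four contributions.

- We prove a lower bound on the anomaly score for every training set and training time. It depends on the data only through $\delta$ and a Gaussian width (Sec. 3.2).
- We construct an example that matches the bound jointly in $\delta$, $d$, $n$ and $\eta T$, provided that $n,\eta T\ge\max\{2,\delta^{-7}\}$ (Sec. 3.3).
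- We show that, in high-dimensional instances of this example, condition (1) holds with probability at most about one half, whatever the threshold (Sec. 3.4).
- Under a covering-number assumption on the normal data, we bound the probabilities of false alarms and of missing a separated anomaly, without early stopping (Sec. 4).

## 2 Deep One-Class Classification at Infinite Width

We use the model of Wang et al. (2026), with the weight decay set to zero.

**Network.** Inputs lie on the unit sphere $\mathbb S^{d-1}$, with $d\ge2$. For $L\ge2$, let

$$h^0(x)=x,\qquad h^\ell(x)=\sqrt{2/m}\,\sigma(W^\ell h^{\ell-1}(x)),\qquad \phi_{\mathbf W}(x)=Ah^L(x)\in\mathbb R^s .$$

Here $\sigma$ is the ReLU and all hidden layers have width $m$. The entries of $\mathbf W(0)$ are independent standard Gaussians. The matrix $A$ has independent uniform signs and is not trained.

**Score and training.** Fix a deterministic center $\mathbf c\in\mathbb R^s$ and a training set $S=(x_1,\dots,x_n)$. Gradient descent (GD) is run on $\mathcal L_n(\mathbf W)=\frac1{2n}\sum_i\|\phi_{\mathbf W}(x_i)-\mathbf c\|^2$ with step size $0<\eta\le1/(9L)$. The score after $T$ steps is $s_T(x)=\|\phi_{\mathbf W(T)}(x)-\mathbf c\|^2$, and $x$ is flagged if $s_T(x)>\tau$. With $J_0$ the parameter Jacobian at initialization, the displacement in (1) is

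$$u_T(x)=-\frac\eta n\sum_{t<T}\sum_{i=1}^nK_0(x,x_i)\big(\phi_{\mathbf W(t)}(x_i)-\mathbf c\big),\qquad K_0(x,x')=J_0(x)J_0(x')^\top .$$

**Two kernels.** Let $C(t)=\frac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)$ and $c_0(t)=t$. Define

$$c_\ell=C\circ c_{\ell-1},\qquad q_\ell=C'\circ c_{\ell-1},\qquad \kappa_L=\sum_{\ell=1}^Lc_{\ell-1}\prod_{h=\ell}^Lq_h .$$

Evaluated at $\langle x,x'\rangle$, the function $c_L$ is the limiting covariance of the initial outputs, and $\kappa_L$ is the limiting gradient coupling. We have $c_L(1)=1$ and $\kappa_L(1)=L$.

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $L$, and $C_L$ denotes such a constant. The point mass at $z$ is $\mathsf e_z$. For a finitely supported signed measure $\nu$ and a kernel $F$, we write $\nu(f)=\int f\,d\nu$ and $\|\nu\|_F^2=\iint F\,d\nu\,d\nu$.

## 3 A Worst-Case View of Unseen Anomalies

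We first reduce the score to a single variance, and then bound that variance from both sides. The proofs are in Appendices B–E.

### 3.1 How Training Determines the Law of the Score

Let $Z$ have $s$ independent coordinates, each a centered Gaussian process with covariance $c_L$. Define

$$r_0=Z-\mathbf c,\qquad r_{t+1}(z)=r_t(z)-\frac\eta n\sum_{i=1}^n\kappa_L(\langle z,x_i\rangle)\,r_t(x_i).\tag{2}$$

By linearity, $r_T(x)=\nu_T(r_0)$ for a deterministic measure $\nu_T=\mathsf e_x-\sum_i\alpha_i\mathsf e_{x_i}$. We call

$$V_T(x):=\|\nu_T\|_{c_L}^2$$

the *surviving variance* of $x$. The next statement is the standard Gaussian description of wide networks (Lee et al., 2019), adapted to this model.

**Proposition 1** (Limiting score). *Fix $S$, $x$ and $T$. As $m\to\infty$, the triple $(\phi_{\mathbf W(0)}(x)-\mathbf c,\ u_T(x),\ s_T(x))$ converges in distribution to $(r_0(x),\ r_T(x)-r_0(x),\ \|r_T(x)\|^2)$. Moreover, for every $\tau>0$,*

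$$sV_T(x)\le\mathbb E\|r_T(x)\|^2\le(s+\pi\|\mathbf c\|^2)V_T(x),\qquad \limsup_{m\to\infty}\mathbb P\big(s_T(x)\le\tau\big)\le\Big(\frac{e\tau}{sV_T(x)}\Big)^{s/2}.$$

Thus $sV_T(x)$ is the scale of the score. The input is detected with high probability at thresholds well below this scale, and missed with high probability at thresholds well above it.

### 3.2 Why Training Cannot Easily Hide an Anomaly

The relevant feature of the data is the set of directions in which they lie, as seen from $x$. Its Gaussian width is

$$w(S,x):=\mathbb E\max_{i\le n}\Big\langle\xi,\frac{x_i-x}{\|x_i-x\|}\Big\rangle,\qquad\xi\sim\mathcal N(0,I_d).$$

It always satisfies $w(S,x)^2\le\min\{d,\,2\log n\}$.

**Theorem 1** (A floor on the anomaly score). *Let $0<\delta\le1$, and suppose that $\|x-x_i\|\ge\delta$ for all $i$. Then, for every $T\ge0$,*

$$V_T(x)\gtrsim\frac{\delta^3}{\min\{1+w(S,x)^2,\ \log(2+\eta T)\}^{3/2}} .$$

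The training samples may be arbitrarily close to one another, and no Gram matrix needs to be invertible.

The two terms come from different mechanisms. The time term holds because GD builds up the coefficients $\alpha_i$ only gradually. The width term holds for *all* coefficients, so it bounds the conditional variance of each coordinate of $Z(x)$ given $Z(x_1),\dots,Z(x_n)$. No displacement or center computed from those values can remove this variance.

**The role of depth.** The conditional variance can vanish when $L=1$. In that case $\phi_{\mathbf W}(z)-\phi_{\mathbf W}(-z)$ is linear in $z$. Take orthonormal $y_1,y_2$, and let $x=(y_1+y_2)/\sqrt2$ and $S=(-x,\pm y_1,\pm y_2)$. Every network that fits these five samples maps $x$ to the center, although $x$ is at distance more than $3/4$ from all of them.

### 3.3 How Far Training Can Pull an Anomaly

GD uses the kernel $\kappa_L$ to cancel a random function whose covariance is $c_L$, so it need not cancel as much as the optimal predictor would. In the worst case it does, up to a constant.

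**Theorem 2** (The floor is attained). *Let $d\ge2$, $0<\delta\le1$ and $N\ge\max\{2,\delta^{-7}\}$. There are a distribution $P_{\mathrm N}$ on $\mathbb S^{d-1}$ and a point $x\in\mathbb S^{d-1}$, at distance $\delta$ from its support, with the following property. For each $n\ge N$, with probability at least $0.99$ over $S\sim P_{\mathrm N}^n$,*

$$V_T(x)\lesssim\frac{\delta^3}{\min\{d,\log N\}^{3/2}}\qquad\text{for all $T$ with }\eta T\ge N .$$

The distribution is uniform on a subsphere of dimension $p\asymp\min\{d,\log N\}$ with one cap removed. The anomaly sits at the center of the cap. Theorems 1 and 2 together give our main result.

**Corollary 1** (Exact worst-case order). *Let $0<\delta\le1$ and $\min\{n,\eta T\}\ge\max\{2,\delta^{-7}\}$. Then*

$$\inf V_T(x)\asymp\frac{\delta^3}{\min\{d,\ \log n,\ \log(\eta T)\}^{3/2}},$$

*where the infimum is over all $x,x_1,\dots,x_n\in\mathbb S^{d-1}$ with $\min_i\|x-x_i\|\ge\delta$.*

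For small $\varepsilon$, reducing the surviving variance to $\varepsilon\delta^3$ thus requires dimension $\Omega(\varepsilon^{-2/3})$. It also requires both $n$ and $\eta T$ to be $\exp(\Omega(\varepsilon^{-2/3}))$. For fixed $\delta$, resources of this order suffice.

### 3.4 Why the Initial Separation Need Not Be What Survives

Condition (1) certifies detection when part of the initial separation is left after training. In our example, the anomaly is protected by a different component of the initial network.

**Theorem 3** (The initial residual is forgotten). *In the setting of Theorem 2, let $k_N=\min\{d,\log N\}$. Fix $S$ in the event of that theorem and $T$ with $\eta T\ge N$. Then corresponding coordinates of $r_0(x)$ and $r_T(x)$ have correlation at most $C_Lk_N^{-3/4}$ in absolute value, and*

$$\limsup_{m\to\infty}\mathbb P\big(\|\phi_{\mathbf W(0)}(x)-\mathbf c\|\ge\|u_T(x)\|\big)\le\tfrac12+C_L(\sqrt s+\|\mathbf c\|)\,k_N^{-3/4}.$$

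For large $k_N$, condition (1) therefore fails for about half of all initializations or more, at every threshold. Improving $E_T$ cannot change this. Yet Theorem 1 shows that the same anomaly is detected with limiting probability at least $0.99$ at a threshold of order $s\delta^3k_N^{-3/2}$.

## 4 Beyond a Single Anomaly: Separation from Unseen Normal Inputs

A floor on anomaly scores is useful only if normal scores fall below it. We now show that they do, at a rate set by the intrinsic dimension of the normal data.

**Theorem 4** (Normal inputs contract and separated anomalies do not). *Let $k\ge1$, $R\ge3$ and $0<\delta\le1$. Suppose that, for every $h\in(0,R]$, the support of $P_{\mathrm N}$ is covered by at most $(R/h)^k$ balls of radius $h$. Draw $S\sim P_{\mathrm N}^n$ and $X\sim P_{\mathrm N}$ independently. Let $y\in\mathbb S^{d-1}$ be at distance at least $\delta$ from the support, and let $N=\min\{n,\eta T\}\ge1$. Then, for every $\tau>0$,*

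$$\limsup_{m\to\infty}\mathbb P\big(s_T(X)>\tau\big)\le\frac{C_L(s+\|\mathbf c\|^2)R}{\tau\,N^{1/(k+1)}},$$

$$\limsup_{m\to\infty}\mathbb P\big(s_T(y)\le\tau\big)\le\Big(\frac{C_L\,\tau\,(k\log(R/\delta))^{3/2}}{s\,\delta^3}\Big)^{s/2}.$$

Neither bound involves $d$, and the second does not deteriorate with $n$ or $T$. Every distribution on the sphere satisfies the assumption with $k=d$ and $R=3$. Hence, with $\tau=N^{-1/(2d+2)}$, both limiting error probabilities tend to zero for every $P_{\mathrm N}$ and every $y$ outside its support. This holds however $n$ and $\eta T$ tend to infinity. The proof is in Appendix F.

## 5 Conclusion and Limitations

We determined the smallest score that wide DOCC training can give to an input at a prescribed distance from the data. It is cubic in the distance and decays only logarithmically in the sample size and the training time.

Our results take the width to infinity before any other parameter, and so do not cover feature learning. They also exclude weight decay, which shrinks the random initial function on which the floor relies. The constants depend on the depth and are not optimized. We do not determine the exact order when $\min\{n,\eta T\}<\delta^{-7}$, and we do not claim that the false-alarm rate in Theorem 4 is sharp. Finally, the anomaly must be chosen independently of the initialization.

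# Appendix

## A Further Related Work

**Scores of wide networks.** The kernel description of training is due to Jacot et al. (2018) and Lee et al. (2019). Zanger et al. (2026) use it to identify the error of random network distillation with the variance of a deep ensemble. Our $V_T$ is this ensemble variance for the present architecture at finite time. Those works give formulas for it, whereas we determine its worst-case size. De Melo Costa et al. (2026) study how further training harms fixed-target detectors and propose a regularizer. De Vito et al. (2014) prove consistency of spectral support estimators, a shallow counterpart of the consequence of Theorem 4.

**Conditional variances.** Bounding a conditional variance with a compactly supported test function goes back to Pitt (1978). Lemma 5 follows this method and obtains the optimal dependence on the dimension. Ball (1992) obtained dimension-explicit bounds for distance matrices of pairwise separated points. Lévy (1962) showed that Brownian motion indexed by Hilbert space is deterministic, and Theorem 2 is a quantitative relative of this phenomenon for GD. The idea of projecting while preserving only the distances from one query point appears in Indyk and Naor (2007).

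**Kernel estimates.** The decay rates in Lemma 1 are essentially known (Chen and Xu, 2021; Bietti and Bach, 2021). We prove them because we need both bounds at every degree. Lemma 4 uses narrow components of a kernel to isolate a point, as do Panigrahi et al. (2020), Song (2026) and Becchetti et al. (2026). The proof of Theorem 2 uses an uncertainty principle in the spirit of Donoho and Stark (1989). Its gain over the basic error bound for $\kappa_L$ is a dimension-uniform form of superconvergence (Schaback, 1999).

## B Formal Guarantees for Section 3.1

Write $c_L(t)=\sum_ja_jt^j$ and $\kappa_L(t)=\sum_jb_jt^j$. Each kernel $\langle z,z'\rangle^j$ is positive semidefinite. Inequalities between Taylor coefficients therefore pass to the quadratic forms $\|\nu\|_F^2$.

**Lemma 1.** *For all $j\ge0$, we have $a_j\asymp(1+j)^{-5/2}$ and $b_j\asymp(1+j)^{-3/2}$. Moreover, $a_0\ge1/\pi$.*

*Proof.* Since $C''(t)=\pi^{-1}(1-t^2)^{-1/2}$, we have

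$$C(t)=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\cdots .$$

All coefficients are nonnegative, and those of even degree $j$ are of order $(1+j)^{-5/2}$. Hence every $c_\ell$ and $q_\ell$ has nonnegative coefficients, and $a_0\ge1/\pi$. Coefficientwise,

$$c_L\ge2^{2-L}c_2,\qquad c_2\ge\frac{C^2}{2\pi}\ge\frac1{2\pi}\Big(\frac1\pi+\frac t2\Big)C .$$

This gives $a_j\gtrsim(1+j)^{-5/2}$ for both parities of $j$. The first summand of $\kappa_L$ is $t\,c_L'(t)$, so $ja_j\le b_j$. Also $b_0\ge c_{L-1}(0)q_L(0)>0$. It remains to prove $b_j\lesssim j^{-3/2}$ for $j\ge2$.

Let $\Delta(z)=|1-z^2|$ on the open complex unit disc, which every $c_h$ maps into itself. We claim that $|1-c_h(z)^2|\gtrsim\Delta(z)$ for $0\le h\le L$. This is trivial for $h=0$. For $h\ge1$, write $c_h=\sum p_jz^j$, where $\sum p_j=\sum jp_j=1$ and $p_0,p_1>0$. Then $|1+c_h|\ge2p_0$. The function

$$\frac{1-c_h(z)}{1-z}=\sum_{j\ge1}p_j(1+\dots+z^{j-1})$$

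is continuous on the closed disc and equals $1$ at $z=1$. It has no zero elsewhere, since $\operatorname{Re}(1-c_h(z))\ge p_1(1-\operatorname{Re}z)$. The claim follows by compactness.

Let $\mathcal A$ be the algebra of bounded analytic functions $F$ on the disc for which $\Delta^{1/2}|F'|$ and $\Delta^{3/2}|F''|$ are bounded. Suppose that $c_h'\in\mathcal A$, as holds for $h=0$. Then $c_h\in\mathcal A$. Moreover,

$$q_{h+1}'=C''(c_h)c_h',\qquad q_{h+1}''=C'''(c_h)(c_h')^2+C''(c_h)c_h'',$$

so the claim gives $q_{h+1}\in\mathcal A$. Hence $c_{h+1}'=q_{h+1}c_h'\in\mathcal A$. By induction, $\kappa_L\in\mathcal A$. Cauchy's formula for $\kappa_L''$ on the circle of radius $1-1/j$ yields

$$j(j-1)b_j\lesssim\int_0^{2\pi}\Delta\big((1-1/j)e^{i\theta}\big)^{-3/2}d\theta\lesssim j^{1/2}.\qquad\square$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa_L$, with kernel sections $\kappa_z$. Lemma 1 gives

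$$\|\kappa_z-\kappa_{z'}\|_{\mathcal H}^2\le2\sum_jb_j\min\{2,\ j\|z-z'\|^2/2\}\lesssim\|z-z'\|.\tag{3}$$

Define $\widehat\Sigma f=\frac1n\sum_if(x_i)\kappa_{x_i}$ for any function $f$. On $\mathcal H$, this operator is self-adjoint, $\langle f,\widehat\Sigma f\rangle=\frac1n\sum_if(x_i)^2$, and $0\preceq\widehat\Sigma\preceq LI$. Put $Q=I-\eta\widehat\Sigma$. For $T\ge1$,

$$0\preceq Q\preceq I,\qquad Q^T\widehat\Sigma Q^T\preceq(\eta T)^{-1}I,\tag{4}$$

where $Q^T$ is the $T$-th power. By (2), the measures $\nu_t$ are given by $\nu_t(f)=(Q^tf)(x)$.

**Lemma 2.** *Let $g_t=Q^t\kappa_x$. Then $g_t(z)=\nu_t(\kappa_z)$ and, for $T\ge1$,*

$$\sum_i|\alpha_i|\le L\eta T,\qquad\|\nu_T\|_{\kappa_L}^2=\|g_T\|_{\mathcal H}^2\le g_T(x)\le L,\qquad\frac1n\sum_ig_T(x_i)^2\le\frac L{\eta T}.$$

*Proof.* Self-adjointness gives $\nu_t(\kappa_z)=\langle Q^t\kappa_z,\kappa_x\rangle=g_t(z)$. Thus $g_t=\int\kappa_z\,d\nu_t(z)$ and $|g_t|\le L$. From $\nu_{t+1}(f)=\nu_t(Qf)$ we get $\alpha_i=\frac\eta n\sum_{t<T}g_t(x_i)$, which proves the first bound. The second follows from $Q^{2T}\preceq Q^T$, and the third from (4). $\square$

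**Proof of Proposition 1.** Throughout, $z,z'\in S\cup\{x\}$. Let $H_0(z)$ be the parameter Jacobian of $h^L(z)$ at initialization. Put $G_0=\max_z\|J_0(z)\|_{\rm op}$, $\mathcal L_0=\mathcal L_n(\mathbf W(0))$ and $R_T=\sqrt{8\eta T\mathcal L_0}$. We use three results of Wang et al. (2026).

- *Their Theorem 4.* In probability, $\langle H_0(z),H_0(z')\rangle_{\rm F}\to\kappa_L(\langle z,z'\rangle)$.
- *Their Proposition 1.* On a parameter ball of any fixed radius around $\mathbf W(0)$, the Jacobian drift $\varepsilon_{\rm grad}$ and the relative linearization error $\varepsilon_{\rm lin}$ tend to zero in probability.
- *Their Theorem 1, without weight decay.* Take these two quantities at radius $R_T$. If $\eta(G_0+\varepsilon_{\rm grad})^2\le1/8$ and $16\eta T\varepsilon_{\rm lin}^2\le1$, then for $t\le T$,
$$\|\phi_{\mathbf W(t)}(z)-\phi_{\mathbf W(0)}(z)-u_t(z)\|\le\varepsilon_{\rm lin}R_T+4\eta TG_0\varepsilon_{\rm grad}\sqrt{\mathcal L_0}.$$

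Since $\|W^\ell(0)\|_{\rm op}=O_{\mathbb P}(\sqrt m)$, the chain rule gives $\|H_0(z)\|_{\rm op}=O_{\mathbb P}(m^{-1/2})$. Given $\mathbf W(0)$, the matrix $K_0(z,z')=AH_0(z)H_0(z')^\top A^\top$ has mean $\langle H_0(z),H_0(z')\rangle_{\rm F}I_s$. Each entry has conditional variance at most $2\|H_0(z)H_0(z')^\top\|_{\rm F}^2=O_{\mathbb P}(1/m)$. Hence $K_0(z,z')\to\kappa_L(\langle z,z'\rangle)I_s$ and $G_0^2\to L$ in probability.

The law of large numbers, applied layer by layer, gives $\langle h^{L-1}(z),h^{L-1}(z')\rangle\to c_{L-1}(\langle z,z'\rangle)$ at initialization. Given the first $L-1$ layers, the initial output is a normalized sum of i.i.d. centered vectors whose fourth moments are $O_{\mathbb P}(1)$. By Lyapunov's theorem, it converges in distribution to $Z$ on $S\cup\{x\}$. In particular, $R_T=O_{\mathbb P}(1)$.

As $\eta L\le1/9$, the conditions of their Theorem 1 hold with probability tending to one, and its error bound tends to zero. Induction on $t$ and Slutsky's theorem give joint convergence to the recursion (2).

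The limit $r_T(x)$ has law $\mathcal N(-\nu_T(1)\mathbf c,\ V_T(x)I_s)$, and $a_0\nu_T(1)^2\le V_T(x)$. This proves the bounds on the mean. The density of $r_T(x)$ is at most $(2\pi V_T(x))^{-s/2}$, and a ball of radius $\sqrt\tau$ has volume at most $(2\pi e\tau/s)^{s/2}$. The portmanteau theorem gives the last claim. $\square$

## C Formal Guarantees for Section 3.2

We compare $c_L$ with a translation-invariant kernel that is defined in every dimension:

$$G(y-y')=\int_1^\infty e^{-z\|y-y'\|^2/2}z^{-5/2}\,dz .$$

**Lemma 3.** *Let $F(y-y')=\int_0^\infty e^{-z\|y-y'\|^2/2}\beta(z)\,dz$, where $0\le\beta(z)\le3z^{-5/2}$ and $\int\beta\le1$. Then $\|\nu\|_F^2\lesssim\|\nu\|_{c_L}^2$ for every $\nu$ supported on the unit sphere. In particular, this holds for $F=G$.*

*Proof.* On the sphere, $\|y-y'\|^2/2=1-t$ with $t=\langle y,y'\rangle$. The coefficient of $t^j$ in $F$ is $\frac1{j!}\int e^{-z}z^j\beta(z)\,dz$. It is at most $1$ for $j\le1$, and at most $3\Gamma(j-3/2)/j!\lesssim j^{-5/2}$ for $j\ge2$. Apply Lemma 1. $\square$

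In the next two lemmas, $\nu=\mathsf e_y-\sum_i\alpha_i\mathsf e_{y_i}$ is a measure on $\mathbb R^D$ with arbitrary real coefficients, and $\|y_i-y\|\ge\delta$ for some $\delta\in(0,1]$. By translation, we may take $y=0$.

**Lemma 4** (Small coefficients). *We have $\|\nu\|_G^2\gtrsim\delta^3/\log^{3/2}(2+2\|\alpha\|_1)$.*

*Proof.* Let $z_0=2\delta^{-2}\log(2+2\|\alpha\|_1)>1$. For $z\ge z_0$, we have $\nu(e^{-z\|\cdot\|^2/2})\ge1/2$. This test function has unit norm in the Hilbert space of the Gaussian kernel with parameter $z$. By Cauchy–Schwarz, the squared norm of $\nu$ for that kernel is at least $1/4$. Integrating over $z\ge z_0$ gives $\|\nu\|_G^2\ge z_0^{-3/2}/6$. $\square$

**Lemma 5** (Small dimension). *We have $\|\nu\|_G^2\gtrsim\delta^3D^{-3/2}$.*

*Proof.* Write $G(y)=\int e^{i\langle\omega,y\rangle}\widehat G(\omega)\,d\omega$, where

$$\widehat G(\omega)=\int_1^\infty(2\pi z)^{-D/2}e^{-\|\omega\|^2/(2z)}z^{-5/2}dz .$$

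Let $f$ be a probability density whose characteristic function vanishes for $\|y\|\ge\delta$. Then

$$1=\int\nu(e^{i\langle\omega,\cdot\rangle})f(\omega)\,d\omega\le\|\nu\|_G\Big(\int f^2/\widehat G\Big)^{1/2}.$$

It suffices to construct such an $f$ with $\int f^2/\widehat G\lesssim D^{3/2}\delta^{-3}$.

*The test function.* Let $k=D+4$ and $v_0(y)=(1-\|y\|^2)_+^k$. Direct differentiation bounds its Laplacian by $|\nabla^2v_0|\le6k^2(1-\|y\|^2)_+^{k-2}$. The beta integral gives

$$\frac{\int(1-\|y\|^2)_+^{2k-4}\,dy}{\int(1-\|y\|^2)_+^{2k}\,dy}=\prod_{i=0}^3\Big(1+\frac{D/2}{2k-3+i}\Big)\le(5/4)^4 .$$

Let $v$ be $v_0(2\,\cdot/\delta)$, normalized in $L^2$. Then $\|\nabla^2v\|_2\lesssim D^2\delta^{-2}$.

Let $\Omega$ have density $|\hat v|^2$, where $\hat v$ is the unitary Fourier transform. Its characteristic function is the autocorrelation of $v$, which vanishes for $\|y\|\ge\delta$. Furthermore,

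$$\mathbb E\|\Omega\|^3\le\|\nabla^2v\|_2^{3/2}\lesssim D^3\delta^{-3},\qquad|\hat v|^2\le\|v\|_1^2\le(2\pi e/D)^{D/2}.$$

The last step bounds $\|v\|_1^2$ by the volume of the unit ball.

Take $f$ to be the density of $U\Omega$, with $U$ independent and uniform on $[1,2]$. Its characteristic function also vanishes for $\|y\|\ge\delta$. It is radial and at most $(2\pi e/D)^{D/2}$. The density of $\|U\Omega\|$ satisfies

$$\bar f(\rho)=\mathbb E\big[\|\Omega\|^{-1}\mathbf 1\{\rho/2\le\|\Omega\|\le\rho\}\big]\le2/\rho .$$

*High frequencies.* Let $\xi\sim\mathcal N(0,I_D)$. The image of $\widehat G(\omega)d\omega$ under $\omega\mapsto\|\omega\|$ has density

$$\bar G(\rho)=2\rho^{-4}\,\mathbb E\big[\|\xi\|^3\mathbf 1\{\|\xi\|\le\rho\}\big].$$

Since $\mathbb E\|\xi\|^4\le3D^2$, we have $\mathbb E[\|\xi\|^2\mathbf 1\{\|\xi\|^2\le9D\}]\ge2D/3$. By Jensen's inequality, $\bar G(\rho)\gtrsim D^{3/2}\rho^{-4}$ for $\rho\ge3\sqrt D$. Therefore

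$$\int_{\|\omega\|\ge3\sqrt D}\frac{f^2}{\widehat G}=\int_{3\sqrt D}^\infty\frac{\bar f^2}{\bar G}\lesssim D^{-3/2}\,\mathbb E\|U\Omega\|^3\lesssim D^{3/2}\delta^{-3}.$$

*Low frequencies.* For $\|\omega\|\le3\sqrt D$, restricting to $z\in[1,2]$ gives $\widehat G(\omega)\ge2^{-5/2}(4\pi e^9)^{-D/2}$. Hence $f/\widehat G\le2^{5/2}(8\pi^2e^{10}/D)^{D/2}$, which is bounded uniformly in $D$. As $\int f=1$, this region contributes at most an absolute constant. $\square$

**Proof of Theorem 1.** Lemmas 2, 3 and 4 give $V_T(x)\gtrsim\delta^3/\log^{3/2}(2+\eta T)$. This includes $T=0$, where $\alpha=0$.

For the other bound, let $\nu=\mathsf e_x-\sum_i\alpha_i\mathsf e_{x_i}$ have arbitrary coefficients. Put $w=w(S,x)$ and $D=\lceil4(w+3)^2\rceil$, and let $M$ be a $D\times d$ standard Gaussian matrix. Gordon's inequality (Gordon, 1988) states that a finite set $\mathcal U$ of unit vectors with Gaussian width $w$ satisfies

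$$\mathbb E\min_{u\in\mathcal U}\|Mu\|\ge\mathbb E\|\xi\|-w,\qquad\xi\sim\mathcal N(0,I_D).$$

Here $\mathbb E\|\xi\|\ge\sqrt D-1$. The minimum is $1$-Lipschitz in $M$, so its variance is at most $1$. With probability at least $3/4$, it is therefore at least $\sqrt D-w-3\ge\sqrt D/2$.

Apply this to the directions of the vectors $x_i-x$, and let $\Pi=M/\sqrt D$. With probability at least $3/4$, we have $\|\Pi x_i-\Pi x\|\ge\delta/2$ for all $i$. Lemma 5, applied to the image measure $\Pi\nu$, gives

$$\mathbb E\|\Pi\nu\|_G^2\gtrsim\delta^3D^{-3/2}.$$

On the other hand, $\|\Pi y\|^2$ has the law of $Y\|y\|^2$, where $Y=\|\xi\|^2/D$. Thus $\mathbb E\|\Pi\nu\|_G^2=\|\nu\|_F^2$, where $F$ is the Gaussian mixture with

$$\beta(z)=z^{-5/2}\,\mathbb E\big[Y^{3/2}\mathbf 1\{Y\le z\}\big]\le3z^{-5/2},\qquad\int\beta=2/3 .$$

By Lemma 3, $\|\nu\|_{c_L}^2\gtrsim\delta^3(1+w^2)^{-3/2}$. Taking $\nu=\nu_T$ completes the proof. $\square$

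## D Formal Guarantees for Section 3.3

The proof of Theorem 2 has four steps. Training makes $g_T$ small outside the removed cap. A function confined to a small cap has little mass at low frequencies, and at high frequencies $c_L$ is much smaller than $\kappa_L$.

**Step 1: The construction.** Set

$$p=\max\Big\{1,\ \min\Big\{d-2,\ \Big\lfloor\frac{\log_4N}{14}\Big\rfloor\Big\}\Big\},\qquad\epsilon=\max\{\delta,\ \delta^{1/p}/2\},\qquad\varrho=\delta/\epsilon .$$

Then $p\asymp\min\{d,\log N\}$ and $\epsilon,\varrho\le1$. Since $N\ge\delta^{-7}$ and $4^p\le4N^{1/14}$,

$$N^{-1/2}\le4\,\delta^3\,4^{-p}.\tag{5}$$

If $p\ge2$, then $p+2\le d$, and we embed $\mathbb S^p$ into $\mathbb S^{d-1}$ by $y\mapsto(\varrho y,\sqrt{1-\varrho^2},0,\dots,0)$. If $p=1$, then $\varrho=1$, and we use a great circle. In both cases, distances are multiplied by $\varrho$, and an inner product $t$ becomes $1-\varrho^2(1-t)$. We work on $\mathbb S^p$ from now on. Integrals and $\|\cdot\|_2$ refer to its uniform probability measure.

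Fix $x\in\mathbb S^p$ and let $\mathcal C=\{y:\|y-x\|<\epsilon\}$. Let $P_{\mathrm N}$ be uniform on the complement of $\mathcal C$. After embedding, $x$ is at distance $\delta$ from the support.

The cap has angular radius $\theta\le\pi/3$. The number $\varsigma=\sin\theta=\epsilon\sqrt{1-\epsilon^2/4}$ satisfies

$$\tfrac{\sqrt3}2\,\epsilon\le\varsigma\le\min\{\epsilon,\tfrac{\sqrt3}2\}.$$

The measure of $\mathcal C$ is $\int_0^\theta\sin^{p-1}\varphi\,d\varphi\big/\int_0^\pi\sin^{p-1}\varphi\,d\varphi$. The substitution $\sin\varphi=\varsigma\sin\varphi'$ has $d\varphi\le\varsigma\,d\varphi'$, so this measure is at most $\varsigma^p$.

Let $B_\ell=\binom{\ell+p}p$. For a small absolute constant $\epsilon_0$, put $\ell_0=\lfloor\epsilon_0p/\epsilon\rfloor$ and $B=B_{\ell_0}$. We claim that

$$B\varsigma^p\le0.9^p,\qquad B\le3^p/\delta,\qquad\varsigma^p\le2\delta\,(0.9)^p.\tag{6}$$

The entropy bound for binomial coefficients gives $B\le\psi(\epsilon_0/\epsilon)^p$, where $\psi(u)=(1+u)(1+1/u)^u$. The function $\psi$ is increasing, tends to $1$ at zero, and is at most $e(1+u)$. If $\epsilon\le\sqrt{\epsilon_0}$, then $\varsigma\psi(\epsilon_0/\epsilon)\le e(\sqrt{\epsilon_0}+\epsilon_0)$. Otherwise, it is at most $\frac{\sqrt3}2\psi(\sqrt{\epsilon_0})$. We fix $\epsilon_0$ so that both numbers are below $0.9$, which proves the first inequality.

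The second inequality follows from the first and $\varsigma\ge\frac{\sqrt3}4\delta^{1/p}$. For the third, $\varsigma^p\le\delta2^{-p}$ if $\epsilon=\delta^{1/p}/2$, and $\varsigma^p\le\delta(\sqrt3/2)^{p-1}$ if $\epsilon=\delta$.

**Step 2: The spectra of the two kernels.** Let $Y_{\ell1},\dots,Y_{\ell d_\ell}$ be orthonormal spherical harmonics of degree $\ell$. We use the standard identities

$$\sum_kY_{\ell k}(y)Y_{\ell k}(y')=d_\ell P_\ell(\langle y,y'\rangle),\qquad P_\ell(1)=1,\qquad P_\ell'(1)=\frac{\ell(\ell+p-1)}p,$$

and the bound $\sum_{\ell\le\ell_0}d_\ell\le2B$. Write $\widehat F(\ell)$ for the eigenvalue of a kernel $F(\langle y,y'\rangle)$ at degree $\ell$. Let $\mu_\ell$ and $\gamma_\ell$ be the eigenvalues of the restrictions of $\kappa_L$ and $c_L$ to the embedded sphere. Then $\sum\mu_\ell d_\ell=L$ and $\sum\gamma_\ell d_\ell=1$. Put $\ell_1=\max\{1,\ell_0\}$.

**Lemma 6.** *All $\mu_\ell$ are positive, and*

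$$\text{(a) }\sum_{\ell>\ell_0}\mu_\ell d_\ell\lesssim\frac\delta{\sqrt p},\qquad\text{(b) }\max_{\ell>\ell_1}\frac{\gamma_\ell}{\mu_\ell}\lesssim\frac{\delta^2}p,\qquad\text{(c) }\max_{\ell\le\ell_1}\frac{\gamma_\ell}{\mu_\ell^2}\lesssim p+\delta\sqrt p\,B .$$

*Proof.* By Lemma 1, the Taylor coefficients of $\kappa_L$ are comparable to those of $2-(1-t)^{1/2}$. Those of $c_L$ are comparable to those of $(1-t)^{3/2}+2t$. Each monomial restricts to a kernel with nonnegative eigenvalues. Hence $\mu_\ell$ and $\gamma_\ell$ are comparable, respectively, to the eigenvalues of

$$2-\varrho(1-t)^{1/2}\qquad\text{and}\qquad\varrho^3(1-t)^{3/2}+2-2\varrho^2(1-t).\tag{7}$$

For $F(t)=t^j$, evaluating $F$ and $F'$ at $t=1$ shows that the numbers $\widehat F(\ell)d_\ell$ form a probability distribution under which $\ell(\ell+p-1)/p$ has mean $j$. For $\ell>\ell_0$, this quantity is at least $\Lambda=\epsilon_0^2p/\epsilon^2$. Markov's inequality gives

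$$\sum_{\ell>\ell_0}\mu_\ell d_\ell\lesssim\varrho\sum_{j\ge1}j^{-3/2}\min\{1,j/\Lambda\}\lesssim\varrho\Lambda^{-1/2}\lesssim\delta/\sqrt p ,$$

which is (a).

For $F(t)=(1-t)^\beta$ with $\beta>0$, we use Rodrigues' formula

$$P_\ell(t)(1-t^2)^{p/2-1}=\frac{(-1)^\ell}{2^\ell(p/2)_\ell}\frac{d^\ell}{dt^\ell}(1-t^2)^{\ell+p/2-1},$$

where $(\cdot)_\ell$ is the rising factorial. Integrating by parts $\ell$ times and evaluating a beta integral gives

$$\widehat F(\ell)=\widehat F(0)\,\frac{(-\beta)_\ell}{(p+\beta)_\ell}.$$

For $\beta\in\{\frac12,\frac32\}$, we have $\widehat F(0)\in[2^{-1/2},2^{1/2}]$, because $1-t$ lies in $[0,2]$ and has mean one. Substitute this into (7), and use $\Gamma(u+\frac12)\asymp\Gamma(u+1)/\sqrt u$ for $u\ge1$. We obtain

$$\mu_0\asymp1,\qquad\gamma_0\lesssim1,\qquad\mu_1\asymp\varrho/p,\qquad\gamma_1\lesssim\varrho^2/p,$$

and, for $\ell\ge2$,

$$\mu_\ell\asymp\frac\varrho{\ell^{3/2}B_\ell}\sqrt{\frac{\ell+p}p},\qquad\frac{\gamma_\ell}{\mu_\ell}\asymp\frac{\varrho^2p}{\ell(\ell+p)} .$$

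Part (b) follows because $\ell>\ell_1$ implies $\ell\ge2$ and $\ell>\epsilon_0p/\epsilon$.

For (c), the degrees $0$ and $1$ contribute at most a constant times $p$. The ratio $B_\ell/(\ell+p)$ is nondecreasing in $\ell$, and $\ell_0+p>\epsilon_0p/\epsilon$. Hence, for $2\le\ell\le\ell_0$,

$$\frac{\gamma_\ell}{\mu_\ell^2}\lesssim\varrho\,p^{3/2}\frac{B_\ell}{\ell+p}\le\varrho\,p^{3/2}\frac B{\ell_0+p}\lesssim\delta\sqrt p\,B.\qquad\square$$

**Step 3: Training confines $g_T$ to the cap.** Let $\Sigma=\mathbb E\widehat\Sigma$. The operator $\widehat\Sigma$ is an average of $n$ independent operators of Hilbert–Schmidt norm $L$, so $\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}^2\le L^2/n$. With probability at least $0.99$,

$$\|\widehat\Sigma-\Sigma\|_{\rm op}\le10L/\sqrt n .$$

We work on this event, which does not depend on $T$. Fix $T$ with $\eta T\ge N$, and write $g=g_T$, $\nu=\nu_T$ and $\mathcal E=\|g\|_{\mathcal H}^2$. By Lemma 2 and (5),

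$$\int_{\mathbb S^p\setminus\mathcal C}g^2\le\langle g,\Sigma g\rangle\le\frac L{\eta T}+\frac{10L^2}{\sqrt n}\lesssim\delta^34^{-p}.$$

Let $O$ be a rotation by the angle $2\theta$ in a plane containing $x$. It maps $\mathcal C$ into its complement and moves each embedded point by at most $2\varrho\sin\theta\le2\delta$. By (3),

$$g(y)^2\le2g(Oy)^2+C_L\delta\,\mathcal E .$$

Integrating over $\mathcal C$ gives $\|g\|_2^2\lesssim\varsigma^p\delta\mathcal E+\delta^34^{-p}$. Together with (6), this yields

$$B\|g\|_2^2\lesssim0.9^p\,\delta(\mathcal E+\delta),\qquad\|g\|_2^2\lesssim0.9^p\,\delta^2(\mathcal E+\delta).\tag{8}$$

**Step 4: Confinement forces a small variance.** Let $m_\ell=\sum_k\nu(Y_{\ell k})^2$. Since $g(z)=\nu(\kappa_z)$, we have $g=\sum_{\ell,k}\mu_\ell\,\nu(Y_{\ell k})Y_{\ell k}$, and

$$\|g\|_2^2=\sum_\ell\mu_\ell^2m_\ell,\qquad\mathcal E=\sum_\ell\mu_\ell m_\ell,\qquad V_T(x)=\sum_\ell\gamma_\ell m_\ell .$$

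Split the series for $g(x)$ at $\ell_0$ and apply Cauchy–Schwarz to each part. By Lemma 2,

$$\mathcal E\le g(x)\le\sqrt{2B}\,\|g\|_2+\Big(\mathcal E\sum_{\ell>\ell_0}\mu_\ell d_\ell\Big)^{1/2}.$$

Squaring, and using (8) and Lemma 6(a), gives $\mathcal E^2\lesssim\mathcal E\delta/\sqrt p+\delta^2/p$. Hence

$$\mathcal E\lesssim\delta/\sqrt p .$$

Inserting this into (8) and applying Lemma 6(c), we obtain

$$\|g\|_2^2\lesssim0.9^p\,\delta^3,\qquad\sum_{\ell\le\ell_1}\gamma_\ell m_\ell\lesssim(p+\delta\sqrt p\,B)\|g\|_2^2\lesssim p\,(0.9)^p\,\delta^3.\tag{9}$$

Lemma 6(b) gives

$$\sum_{\ell>\ell_1}\gamma_\ell m_\ell\lesssim\frac{\delta^2}p\,\mathcal E\lesssim\delta^3p^{-3/2}.$$

Adding the two parts yields $V_T(x)\lesssim\delta^3p^{-3/2}$, which proves Theorem 2. $\square$

**Proof of Corollary 1.** The lower bound is Theorem 1 with $w(S,x)^2\le\min\{d,2\log n\}$. The upper bound is Theorem 2 with $N=\min\{n,\eta T\}$. $\square$

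## E Formal Guarantees for Section 3.4

**Proof of Theorem 3.** We keep the notation of Appendix D and write $V=V_T(x)$. The vectors $x_i-x$ lie in a subspace of dimension $p+1$. Thus $w(S,x)^2\le p+1$, and Theorem 1 gives $V\gtrsim\delta^3p^{-3/2}$.

Corresponding coordinates of $r_0(x)$ and $r_T(x)$ have variances $1$ and $V$. Their covariance is

$$\chi=\sum_{\ell,k}\gamma_\ell\,\nu(Y_{\ell k})Y_{\ell k}(x).$$

By Lemma 6(a) and (b), $\sum_{\ell>\ell_1}\gamma_\ell d_\ell\lesssim\delta^3p^{-3/2}$. Splitting at $\ell_1$, Cauchy–Schwarz and (9) give

$$|\chi|\le\Big(\sum_{\ell\le\ell_1}\gamma_\ell m_\ell\Big)^{1/2}+\Big(V\sum_{\ell>\ell_1}\gamma_\ell d_\ell\Big)^{1/2}\lesssim p^{-3/4}\sqrt V .$$

Since $p\asymp k_N$, this proves the correlation bound. Similarly, (9) gives $\nu(1)^2=m_0\lesssim\|g\|_2^2\lesssim p^{-3/2}V$.

For the second claim we may assume $\chi^2\le V/2$. Otherwise $p\lesssim1$, and the claim is trivial for large enough $C_L$. The inequality $\|r_0(x)\|\ge\|r_T(x)-r_0(x)\|$ implies $\langle r_0(x),r_T(x)\rangle\ge0$. Given $Z(x)$,

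$$r_T(x)\sim\mathcal N\big(\chi Z(x)-\nu(1)\mathbf c,\ (V-\chi^2)I_s\big),$$

and $r_0(x)\ne0$ almost surely. Therefore

$$\mathbb P\big(\langle r_0(x),r_T(x)\rangle\ge0\big)\le\frac12+\frac{|\chi|\,\mathbb E\|Z(x)\|+|\nu(1)|\,\|\mathbf c\|}{\sqrt{V/2}}\le\frac12+C_L(\sqrt s+\|\mathbf c\|)\,p^{-3/4}.$$

The event in the theorem is closed, so Proposition 1 and the portmanteau theorem complete the proof. $\square$

## F Proofs of Section 4

**Proof of Theorem 4.** *Normal inputs.* Partition the support into at most $(R/h)^k$ measurable cells of diameter at most $2h$. Fix $x$ in the support, and let $n_x$ be the number of training samples in its cell. By Lemmas 1 and 2,

$$V_T(x)\lesssim\|\nu_T\|_{\kappa_L}^2=\|Q^T\kappa_x\|_{\mathcal H}^2\le L .$$

If $n_x\ge1$, let $\bar\kappa$ be the average of $\kappa_{x_i}$ over the samples in the cell. By (3), $\|\kappa_x-\bar\kappa\|_{\mathcal H}^2\lesssim h$. For $\|f\|_{\mathcal H}\le1$, Jensen's inequality and (4) give

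$$\langle Q^T\bar\kappa,f\rangle^2\le\frac1{n_x}\sum_{i=1}^n(Q^Tf)(x_i)^2\le\frac n{n_x\eta T}.$$

Since $n\ge N$ and $\eta T\ge N$, in both cases $n_x=0$ and $n_x\ge1$ we obtain

$$V_T(x)\lesssim h+\frac n{N(n_x+1)} .$$

In a cell of mass $u>0$, the count $n_x$ is binomial and $\mathbb E[1/(n_x+1)]\le1/(nu)$. Summing over cells and taking $h=RN^{-1/(k+1)}$ gives

$$\mathbb EV_T(X)\lesssim h+\frac{(R/h)^k}N\lesssim R\,N^{-1/(k+1)}.$$

Given $S$ and $X$, Proposition 1 and Markov's inequality bound the limiting false-alarm probability by $(s+\pi\|\mathbf c\|^2)V_T(X)/\tau$. The reverse Fatou lemma gives the first claim.

*Anomalies.* The map $z\mapsto(z-y)/\|z-y\|$ is $\delta^{-1}$-Lipschitz on $\{z:\|z-y\|\ge\delta\}$. For $u\le2$, the image of the support is therefore covered by at most $(2R/(\delta u))^k$ sets of diameter at most $u$. Dudley's entropy bound gives, almost surely,

$$w(S,y)\lesssim\int_0^2\sqrt{k\log\frac{2R}{\delta u}}\,du\lesssim\sqrt{k\log(R/\delta)} .$$

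By Theorem 1, $V_T(y)\gtrsim\delta^3(k\log(R/\delta))^{-3/2}$. Proposition 1 and the reverse Fatou lemma give the second claim. $\square$
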